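# Nearest Neighbor Representations of Neurons with Coprime Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolution of a Nearest Neighbor (NN) representation bounds the numerator and the denominator of each anchor entry separately. We ask what can be gained by giving different entries different denominators, and we answer this for the threshold functions EQUALITY, COMPARISON and ODD-MAX-BIT. For EQUALITY the gain is exponential. Three anchors of resolution $\log n+O(1)$ suffice, whereas earlier constructions used either linear resolution or about $n/\log n$ anchors. More generally, the optimal size at every resolution $r\ge2$ is $\Theta(1+n/(2^r+\log n))$. For COMPARISON, the least resolution that allows polynomial size is $\log\log n\pm O(1)$. Above this threshold $2n+o(n)$ anchors suffice, while at any constant resolution $r\ge 2$ the optimal size is $2^{n^{1/2+o(1)}}$. Finally, with $m\le n/\log^2n$ anchors, COMPARISON and ODD-MAX-BIT gain little: their optimal resolution is $n/m$ up to a factor $O(\log m)$.

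## I. Introduction

A Nearest Neighbor representation stores a concept as a few labeled points, called *anchors*, and classifies an input by the closest one. Hajnal, Liu and Turán [5] studied how many anchors a Boolean function needs. Kilic, Sima and Bruck [10], [11] proposed the model as a description of associative memory. Since a brain is not expected to handle large numbers, they also counted the bits in each entry of an anchor.

**Definition 1.** An *NN representation* of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of anchors in $\mathbb Q^n$, each labeled blue (1) or red (0), such that every anchor closest to an input $X$ in Euclidean distance has label $f(X)$. Its *size* is the number of anchors.

**Definition 2** ([10], [11])**.** The *resolution* of a reduced fraction $a/b$ with $b>0$ is $\lceil\max\{\log|a+1|,\log|b+1|\}\rceil$. The resolution of a representation is the largest resolution of an entry.

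Logarithms are in base 2. We write $NN_r(f)$ for the least size at resolution at most $r$, and $R_m(f)$ for the least resolution at size at most $m$.

A neuron is modeled by a threshold function. The following three are the standard examples with exponentially large weights. Position 1 is always the most significant.

**Definition 3.** For $X,Y\in\{0,1\}^n$, read as integers, $\mathrm{EQ}_{2n}(X,Y)=1$ if and only if $X=Y$, and $\mathrm{COMP}_{2n}(X,Y)=1$ if and only if $X\ge Y$. Also, $\mathrm{OMB}_n(X)=1$ if and only if $X\neq0$ and its first 1 is in an odd position.

Kilic, Sima and Bruck showed that additional anchors reduce the resolution of all three.

**Theorem 1** ([11])**.** The following pairs (size, resolution) are achievable.

- For $\mathrm{EQ}_{2n}$: $(3,O(n))$, $(O(n/\log n),O(\log n))$ and $(2n+1,O(1))$.
- For $\mathrm{COMP}_{2n}$: $(2,O(n))$ and $(2n,O(\log n))$.
- For $\mathrm{OMB}_n$: $(2,O(n))$ and $(n+1,O(\log n))$.

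The conclusion of [11] also states, without proof, that all three need linear resolution when the number of anchors is constant. For COMP, the size bound $\Omega(\sqrt{n/(r+\log n)})$ is given in [10, Lemma 6], by a reduction to threshold circuits with bounded weights. DiCicco, Podolskii and Reichman [4] likewise relate logarithmic resolution to polynomially bounded integer weights.

However, $r$-bit fractions are not the same as $r$-bit integers, because their least common denominator can have $\Theta(2^r)$ bits. Redina [13] notes that such common denominators can be large and tracks them as a cost in a rounding argument. We ask whether they are a resource. *Can a neuron be represented more cheaply when the entries of its anchors have coprime denominators?*

The answer depends on the neuron, as Table I shows. In particular, the statement from [11] is false for EQ and true for COMP and OMB.

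**Table I.** Results for large $n$, with $3\le m\le n/\log^2n$ and $r\ge 2$.

| Quantity | Earlier bound [10], [11] | This work |
|---|---|---|
| $R_3(\mathrm{EQ}_{2n})$ | $O(n)$ | $\log n\pm O(1)$ |
| Size of EQ at logarithmic resolution | $O(n/\log n)$ | $3$ |
| Size of EQ at constant resolution | $\le 2n+1$ | $\Theta(n/\log n)$ |
| $NN_r(\mathrm{EQ}_{2n})$ | | $\Theta(1+n/(2^r+\log n))$ |
| Resolution of COMP at polynomial size | $O(\log n)$ | $\log\log n\pm O(1)$ |
| Size of COMP at constant resolution | $\Omega(\sqrt{n/\log n})$ | $2^{n^{1/2+o(1)}}$ |
| $R_m(\mathrm{COMP}_{2n})$ and $R_m(\mathrm{OMB}_n)$ | $\Omega(n/m^2)-\log n$ for COMP | $\Omega\big(\frac{n}{m\log m}\big)$ and $O\big(\frac{n\log m}{m}\big)$ |

We use the following notation throughout. The *height* of a reduced fraction $a/b$ is $\max\{|a|,b\}$. Height at most $2^r-1$ implies resolution at most $r$. Conversely, an entry of resolution at most $r$ has height at most $H$ and is a multiple of $1/\Lambda$, where

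$$H=2^r+1,\qquad \Lambda=\operatorname{lcm}(1,\dots,H)<3^H. \tag{1}$$

The last inequality is due to Hanson [6].

Let $\|\cdot\|$ be the Euclidean norm. The anchors closest to $X$ are those that maximize the *score*

$$s_a(X)=2a^TX-\|a\|^2 .$$

For EQ and COMP we put $Z=X-Y\in\{-1,0,1\}^n$. Most of our anchors have the form $(u,-u)$, and we then simply say "the anchor $u$". Its score is $2\sigma_u(Z)$, where

$$\sigma_u(Z)=u^TZ-\|u\|^2. \tag{2}$$

## II. A Three-Anchor Representation of EQ with Low Resolution

For distinct primes $p_i$, the sum $\sum_i Z_i/p_i$ vanishes only at $Z=0$. Thus EQ is an exact threshold function whose weights have low resolution. This is the Chinese Remainder Theorem, which is used with separate gates for separate primes in the threshold circuits of [1], [8], [9].

The difficulty is that the nonzero sums can be exponentially small. With three collinear anchors as in [11], the blue region is a slab, and low resolution anchors cannot be close enough to make the slab that thin.

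We replace the slab by a wedge. Its tip passes exponentially close to $Z=0$, and the blue anchor sits far away, where the wedge is wide. The idea of tilting parallel hyperplanes and moving the anchors away from the cube comes from the treatment of symmetric functions in [10, Theorem 3]. Here we also need an exponentially small offset, and we obtain it from the fractional part of a squared norm.

**Theorem 2.** Let $w\in\mathbb Q^{n-2}$ satisfy $\|w\|^2=K+\varepsilon$, where $K$ is an integer and $\varepsilon>0$. Suppose that $K>\|w\|_1+\varepsilon$, and that $|w^Tz|>\varepsilon$ for every nonzero $z\in\{-1,0,1\}^{n-2}$. Then the following anchors represent $\mathrm{EQ}_{2n}$:

$$\begin{aligned}
u_0&=\Big(0,\dots,0,\,-\tfrac{35K+5}{2},\,\tfrac{15K+2}{2}\Big)&&\text{(blue)},\\
u_1&=u_0+(w,K,2K)&&\text{(red)},\\
u_2&=u_0-(w,K,3K)&&\text{(red)}.
\end{aligned}$$

*Proof.* Expanding the norms gives

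$$\begin{aligned}
\|u_1\|^2-\|u_0\|^2&=K+\varepsilon+5K^2-K(35K+5)+2K(15K+2)=\varepsilon,\\
\|u_2\|^2-\|u_0\|^2&=K+\varepsilon+10K^2+K(35K+5)-3K(15K+2)=\varepsilon.
\end{aligned}$$

Write $Z=(z,Z_{n-1},Z_n)$. By (2),

$$\begin{aligned}
\sigma_{u_1}(Z)-\sigma_{u_0}(Z)&=w^Tz+K(Z_{n-1}+2Z_n)-\varepsilon,\\
\sigma_{u_2}(Z)-\sigma_{u_0}(Z)&=-w^Tz-K(Z_{n-1}+3Z_n)-\varepsilon.
\end{aligned}$$

**Case 1:** $Z=0$. Both differences equal $-\varepsilon$, so the blue anchor is closest.

**Case 2:** $Z_{n-1}=Z_n=0$ and $z\ne0$. One difference equals $|w^Tz|-\varepsilon>0$.

**Case 3:** $(Z_{n-1},Z_n)\ne(0,0)$. The integers $Z_{n-1}+2Z_n$ and $Z_{n-1}+3Z_n$ are nonzero and have the same sign. Hence one difference is at least $K-\|w\|_1-\varepsilon>0$. ∎

For example, $w=(3/2,5/3)$ has $\|w\|^2=5+1/36$, and $|w^Tz|\ge1/6$ for $z\ne0$. Therefore $\mathrm{EQ}_8$ is represented by

$$u_0=\big(0,0,-90,\tfrac{77}2\big),\quad u_1=\big(\tfrac32,\tfrac53,-85,\tfrac{97}2\big),\quad u_2=\big(-\tfrac32,-\tfrac53,-95,\tfrac{47}2\big).$$

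To reach the optimal resolution, each prime $p$ must serve $\Omega(\log p)$ positions, and we must still control the squared norm modulo $p^2$. We use two classical facts (see, e.g., [7]). An odd positive integer $T$ has at least $8T$ representations as an ordered sum of four integer squares, by Jacobi's formula. A positive integer $N$ has $N^{o(1)}$ representations as $x^2+y^2$ or as $x^2+2y^2$, since each count is at most four times the number of divisors of $N$.

**Lemma 1.** There is a constant $p_0\ge256$ with the following property. For every prime $p\ge p_0$ and all integers $\tau$ and $0\le j\le\frac12\log p$, there is $c\in\mathbb Z^{j+4}$ such that

1. $c^Tz\not\equiv0\pmod p$ for every nonzero $z\in\{-1,0,1\}^{j+4}$;
2. $\|c\|^2\equiv\tau\pmod{p^2}$;
3. $9p^2\le\|c\|^2\le12p^2$ and $\|c\|_1\le7p$.

*Proof.* We take $c=(1,2,\dots,2^{j-1},x_1,x_2,x_3,x_4)$. The first $j$ entries have sum less than $\sqrt p$, and their squares have sum $S<p$. The interval $[9p^2,11p^2)$ contains two integers congruent to $\tau-S$ modulo $p^2$. One of them, $T$, is odd. For large $p$, every $x\in\mathbb Z^4$ with $\|x\|^2=T$ gives properties 2 and 3, because $\|x\|_1\le2\sqrt{11}\,p<6.7p$. There are at least $72p^2$ such $x$.

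Call $x$ *bad* if, for some nonzero $\zeta\in\{-1,0,1\}^4$, the integer $v=\zeta^Tx$ lies within $\sqrt p$ of a multiple of $p$. Since $|v|\le7p$, there are $O(\sqrt p)$ possible pairs $(\zeta,v)$. Fix one. Up to signs and permutations, there are three cases.

- If $\zeta=(1,0,0,0)$ or $(1,1,0,0)$, then $x_2$ determines $x_1$ and $x_3^2+x_4^2$.
- If $\zeta=(1,1,1,0)$, then $x_3$ determines $x_1+x_2$ and $(x_1-x_2)^2+2x_4^2$.
- If $\zeta=(1,1,1,1)$, then $x_1+x_2$ determines $x_3+x_4$ and $(x_1-x_2)^2+(x_3-x_4)^2$.

In each case the first quantity takes $O(p)$ values, and each value leaves $p^{o(1)}$ vectors $x$. So at most $p^{3/2+o(1)}$ vectors are bad, and for large $p$ we can choose an $x$ that is not bad.

Now let $z\neq0$. If its last four entries vanish, then $0<|c^Tz|<\sqrt p$. Otherwise $c^Tz$ is within $\sqrt p$ of $\zeta^Tx$ for some $\zeta\ne0$. In both cases $p$ does not divide $c^Tz$. ∎

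**Theorem 3.** There is an integer constant $C$ such that, for every $n$, $\mathrm{EQ}_{2n}$ has a representation with one blue anchor, two red anchors and resolution at most $\log n+C$.

*Proof.* For $n\le5$, use the three-anchor construction of [11]. Let $n\ge6$, and let $p_1<p_2<\cdots$ be the primes that are at least $p_0$. Take the least $\ell$ with

$$\sum_{i\le\ell}\big(4+\lfloor\tfrac12\log p_i\rfloor\big)\ge n-2 .$$

Every term is at least 8, so minimality and $n\ge6$ give $4\ell\le n-2$. We can therefore split $n-2$ positions into blocks of lengths $j_i+4$ with $0\le j_i\le\frac12\log p_i$. Minimality also gives $\sum_{i<\ell}\log p_i<2n$. By Chebyshev's estimate $\sum_{p\le x}\log p=\Omega(x)$, we have $p_\ell=O(n)$.

Put $P=p_1\cdots p_\ell$. Let $c^{(i)}$ be given by Lemma 1 for $p_i$, $j_i$ and $\tau_i\equiv(P/p_i)^{-2}\pmod{p_i^2}$. Define

$$w=\big(c^{(1)}/p_1,\dots,c^{(\ell)}/p_\ell\big).$$

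The integer $P^2\|w\|^2=\sum_i\|c^{(i)}\|^2(P/p_i)^2$ is congruent to 1 modulo every $p_i^2$, and hence modulo $P^2$. Thus

$$\|w\|^2=K+P^{-2}$$

for an integer $K$. Property 3 gives $9\ell\le K\le12\ell$ and $\|w\|_1\le7\ell$. If $z$ is nonzero on block $i$, then property 1 shows that the integer $Pw^Tz$ is not divisible by $p_i$. Therefore $|w^Tz|\ge P^{-1}>P^{-2}$.

Theorem 2 now applies with $\varepsilon=P^{-2}$. Every entry has height $O(p_\ell+K)=O(n)$. ∎

## III. The Size-Resolution Trade-off for EQ

We now determine the optimal size at every resolution $r\ge2$. Recall from [9], [11] that an *EQ matrix* is an integer matrix with no nonzero vector from $\{-1,0,1\}^L$ in its kernel, where $L$ is the number of columns. For every $L\ge2$ there is an EQ matrix with entries in $\{0,1\}$ and $O(L/\log L)$ rows [3], [12].

In [11], each row of such a matrix is divided by its squared norm, which costs logarithmic resolution. We instead cancel the norm against a few spare positions. The lower bound is a standard counting argument, as in [14], combined with (1).

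**Theorem 4.** For all integers $n\ge2$ and $r\ge2$,

$$NN_r(\mathrm{EQ}_{2n})=\Theta\Big(1+\frac{n}{2^r+\log n}\Big),$$

with absolute implied constants.

*Proof.* **Lower bound.** Let the anchors be $(a_i',a_i'')$ for $1\le i\le m$, where $a_i'$ is the part that multiplies $X$. The map $X\mapsto(a_i'^TX)_{i\le m}$ is injective. Indeed, if $X\ne X'$ had the same image, every anchor would have the same score at $(X,X)$ and at $(X',X)$. Each $a_i'^TX$ is a multiple of $1/\Lambda$ in $[-nH,nH]$. Hence

$$2^n\le(2nH\Lambda+1)^m, \tag{3}$$

and (1) gives $m=\Omega(n/(2^r+\log n))$.

**Size $O(1+n/2^r)$ for $r\ge C$.** Split the positions into $g=\lceil n/2^{r-C}\rceil$ groups of size at most $2^{r-C}$, and apply Theorem 3 to each group. Concatenate the $g$ blue anchors to form a single blue anchor. Form $2g$ red anchors by replacing its part in one group by one of the two red anchors of that group. Squared distances add over the groups. So every red anchor is farther than the blue one if $X=Y$, and some red anchor is closer otherwise.

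**Size $O(n/\log n)$ at resolution 2.** Let $L=\lceil\sqrt n\rceil$, and call the first $L$ positions *spare*. Split the others into at most $L$ groups of size at most $L$. Give each group a $\{0,1\}$ EQ matrix with $O(L/\log L)$ rows, deleting surplus columns and zero rows. Regard each row as a vector in $\{0,1\}^n$.

The only blue anchor $u_0$ equals $1/3$ on the spare positions and 0 elsewhere. There are two kinds of red anchors.

First, for each spare position $i$, replace the $i$-th entry of $u_0$ by $1/2$ or by $-1/2$. The resulting differences $\sigma_u-\sigma_{u_0}$ are

$$\tfrac16Z_i-\tfrac5{36}\qquad\text{and}\qquad-\tfrac56Z_i-\tfrac5{36}.$$

Both are negative if $Z_i=0$, and one is positive otherwise.

Second, for each row $\rho$ with $t$ ones, set $t-1$ spare entries of $u_0$ to zero and add $\pm\rho/3$. This is possible because $1\le t\le L$, and it increases the squared norm by exactly $1/9$. When $Z$ vanishes on the spare positions,

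$$\sigma_u(Z)-\sigma_{u_0}(Z)=\pm\tfrac13\rho^TZ-\tfrac19 .$$

All of these are negative if $Z=0$, and one is positive otherwise.

The size is $1+2L+O(L^2/\log L)=O(n/\log n)$, and all entries lie in $\{0,\pm\frac13,\pm\frac12\}$. To finish, use this construction when $r<C$ or $2^r\le\log n$, and the previous one otherwise. ∎

**Corollary 4.1.** For large $n$ and $3\le m\le n/\log^2n$, we have $R_m(\mathrm{EQ}_{2n})=\log(n/m)\pm O(1)$.

*Proof.* In this range, (3) gives $2^r=\Omega(n/m)$. For the upper bound, concatenate as above with $\lfloor(m-1)/2\rfloor$ groups of nearly equal size. ∎

Distinct denominators are necessary for this result. If every anchor has a common denominator of at most $H$, as with dyadic entries, then (3) holds with $H$ in place of $\Lambda$. A constant number of anchors then needs resolution $\Omega(n)$.

## IV. The Least Resolution of Polynomial Size Representations of COMP

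The construction for COMP in [11] follows the *domination principle*. Each position has its own pair of anchors, and priority among the positions is set by placing these pairs at $n$ different distances from the center of the cube. Each distance is written in one entry, which costs $\log n$ bits.

We keep this principle but encode the priority as a sum of squares over a few spare positions. Primes of size $O(\log n)$ already produce $n$ different sums.

**Theorem 5.** For large $n$ and $r\ge\log\log n+3$, we have $NN_r(\mathrm{COMP}_{2n})\le2n+n^{o(1)}$.

*Proof.* Let $Q=5\log n\le2^r-1$, and let $p_1,\dots,p_b$ be the primes in $(Q/2,Q]$. By the prime number theorem, $b=(1+o(1))Q/(2\ln Q)$. Consider the vectors

$$v=(c_1/p_1,\dots,c_b/p_b),\qquad c_j\in\mathbb Z,\quad 0\le c_j\le Q^{1/3}.$$

There are at least $Q^{b/3}=e^{(1+o(1))Q/6}\ge n$ of them. For large $n$, their entries are at most $1/8$ and $\|v\|^2\le4bQ^{-4/3}<1/16$.

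Their norms are distinct. Indeed, with $P=p_1\cdots p_b$, the residue of $P^2\|v\|^2$ modulo $p_j^2$ determines $c_j^2$ modulo $p_j^2$, and $c_j^2<p_j^2$. So we can choose vectors $v_{b+1},\dots,v_n$ of strictly increasing norm.

The anchors are of two kinds. Below, $e_i$ is the unit vector for position $i$ among the last $n-b$ positions.

- For each $\eta\in\{-1,0,1\}^b$, take $(\eta/2,0)$. It is blue if $\eta=0$ or the first nonzero entry of $\eta$ is 1, and red otherwise.
- For each $i>b$, take the blue anchor $(v_i,e_i/8)$ and the red anchor $(v_i,-e_i/8)$.

The size is $3^b+2(n-b)\le2n+n^{o(1)}$, and all heights are at most $Q$.

Let $\zeta$ consist of the first $b$ entries of $Z$, and let $t=\|\zeta\|_1$. The values of $\sigma$ for the two kinds are

$$\frac{t-\|\zeta-\eta\|^2}{4}\qquad\text{and}\qquad v_i^T\zeta-\|v_i\|^2\pm\frac{Z_i}8-\frac1{64}.$$

**Case 1:** $t\ge1$. The first expression has the unique maximum $t/4$ at $\eta=\zeta$. The second is at most $t/8+7/64<t/4$. So the closest anchor is $(\zeta/2,0)$, whose label is correct.

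**Case 2:** $t=0$. The zero anchor has value 0. For each $i$ with $Z_i\ne0$, the anchor $(v_i,Z_ie_i/8)$ has value $7/64-\|v_i\|^2>0$. All other values are negative. Hence the first nonzero $Z_i$ determines the label, and the blue zero anchor is closest when $Z=0$. ∎

Next we show that $\log\log n$ is the true threshold. Suppose that we turn an equal pair of bits, placed above all existing differences, into a random unequal pair. The two outcomes need different labels, so the best score gains a fixed amount on average, provided that the closest anchor was not adapted to the old pair. A small set of anchors cannot be adapted to many random bits, and it cannot accumulate many such gains.

**Theorem 6.** If $\mathrm{COMP}_{2n}$ has a representation of size $m$ and resolution at most $r$, then, with $H=2^r+1$,

$$\ln m\ \ge\ \frac{\lfloor\sqrt n\rfloor}{128\,H^2\,81^H}.$$

*Proof.* Put $T_i=X_i+Y_i-1$. An equal pair of bits has $(Z_i,T_i)=(0,\pm1)$, and an unequal pair has $(Z_i,T_i)=(\pm1,0)$. Every score has the form

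$$s_a=\text{const}+\sum_i(\alpha_{a,i}Z_i+\beta_{a,i}T_i),\qquad|\alpha_{a,i}|,|\beta_{a,i}|\le2H.$$

On binary inputs, all scores are multiples of $\gamma=\Lambda^{-2}$. The function $F=\max_as_a$ is convex on $\mathbb R^{2n}$.

Let $k=\lfloor\sqrt n\rfloor$, and let $\xi$ be uniform in $\{-1,1\}^n$. The maximal inequality [2, Sec. 2.5] states that $\mathbb E\max_a y_a^T\xi\le\sqrt{2\ln m}\,\max_a\|y_a\|$ for any $m$ vectors $y_a$. Hence, for every set $I$ of $k$ positions,

$$\mathbb E\max_a\sum_{i\in I}\alpha_{a,i}\xi_i\le M,\qquad \mathbb E\max_a\sum_{i\in I}\beta_{a,i}\xi_i\le M, \tag{4}$$

where $M=2H\sqrt{2k\ln m}$.

For a set $J$ of positions, let $x_J$ be the random input with $(Z_i,T_i)=(\xi_i,0)$ for $i\in J$ and $(Z_i,T_i)=(0,\xi_i)$ otherwise. Put $\Phi(J)=\mathbb EF(x_J)$. Take disjoint intervals $I_1,\dots,I_k$ of $k$ positions each, in order of increasing significance.

We claim that for every $J\subseteq I_1\cup\dots\cup I_{j-1}$ there is $i\in I_j$ with

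$$\Phi(J\cup\{i\})\ge\Phi(J)+\frac\gamma2-\frac Mk. \tag{5}$$

Let $a=a(\xi)$ be an anchor closest to $x_J$. By (4), some $i\in I_j$ satisfies $\mathbb E[\beta_{a,i}\xi_i]\le M/k$. Let $x^\pm$ be obtained from $x_J$ by setting $(Z_i,T_i)=(\pm1,0)$. Position $i$ is the first difference in both inputs, so they have opposite values of COMP. At one of them, $a$ has the wrong label, and $F$ exceeds $s_a$ there by at least $\gamma$. Thus

$$\frac{F(x^+)+F(x^-)}2\ge\frac{s_a(x^+)+s_a(x^-)}2+\frac\gamma2=F(x_J)-\beta_{a,i}\xi_i+\frac\gamma2 .$$

The left side has expectation $\Phi(J\cup\{i\})$, which proves (5).

Applying (5) for $j=1,\dots,k$ gives a fixed set $J$ of size $k$ with

$$\Phi(J)\ge\Phi(\emptyset)+k\gamma/2-M .$$

For an upper bound, let $x^\circ$ be obtained from $x_J$ by setting $(Z_i,T_i)=(0,0)$ for all $i\in J$. By (4), $\Phi(J)\le\mathbb EF(x^\circ)+M$. The point $x^\circ$ is the average of $x_\emptyset$ over $(\xi_i)_{i\in J}$, so convexity gives $\mathbb EF(x^\circ)\le\Phi(\emptyset)$.

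Together these give $k\gamma\le4M$, that is, $\ln m\ge k/(128H^2\Lambda^4)$. The theorem follows from (1). ∎

The exponent $\sqrt n$ is essentially the right one. The next construction uses the entries $-1/2$ and $3/2$ to check bits, as in the representation of DNF formulas in [4].

**Theorem 7.** $NN_2(\mathrm{COMP}_{2n})\le2^{O(\sqrt{n\log n})}$.

*Proof.* Define the *cost* of an entry $a$ against an input bit $x$ as $(a-x)^2-1/4$. The closest anchors are those of least total cost. We use three types of entries, all of resolution at most 2.

| Entry | Cost if $x=y$ | Cost if $x\ne y$ |
|---|---|---|
| neutral: $1/2$ | $0$ | $0$ |
| *mark* for the bit $y$: $y$ | $-1/4$ | $3/4$ |
| *check* for the bit $y$: $2y-1/2$ | $0$ | $2$ |

Split the positions into $\lceil n/s\rceil$ consecutive blocks of length at most $s=\lceil\sqrt{n\log n}\rceil$. Every input $(X,Y)$ defines an anchor as follows. In each block where $X$ and $Y$ differ, mark the two bits at the first difference. In the first such block, also check all the other bits. Make the remaining entries neutral.

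Label the anchor by $\mathrm{COMP}(X,Y)$. This value can be read from the first marked pair, or is 1 if there is none, so the label is well defined. There are at most $(2s+1)^{\lceil n/s\rceil}4^s=2^{O(\sqrt{n\log n})}$ distinct anchors.

Now take an input with $t$ unequal blocks, and any anchor. An unmarked block costs 0. A marked block on which the input is equal costs at least $1/2$. A marked block on which the input is unequal costs at least $-1/2$, with equality only if all its marks and checks agree with the input.

So the total cost is at least $-t/2$, and the input's own anchor attains this value. Any anchor that attains it marks exactly the unequal blocks and agrees with the input on the whole of the first one. It therefore has the correct label. ∎

**Corollary 7.1.** For large $n$, the optimal size of $\mathrm{COMP}_{2n}$ behaves as follows.

| Resolution | $NN_r(\mathrm{COMP}_{2n})$ |
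|---|---|
| $2\le r\le\log\log n-\omega(1)$ | $2^{n^{1/2+o(1)}}$ |
| $r\le\log\log n-4$ | at least $2^{n^{1/10}}$ |
| $r\ge\log\log n+3$ | at most $2n+n^{o(1)}$ |

*Proof.* In the first range $H^281^H=n^{o(1)}$, so Theorems 6 and 7 match. In the second range $H\le1+\frac1{16}\log n$, so $H^281^H=o(n^{0.4})$ and Theorem 6 applies. The third row is Theorem 5. ∎

## V. Representations of COMP and OMB with Few Anchors

It remains to decide whether Theorem 3 has an analogue for COMP or OMB. Counting as in (3) cannot rule this out, since it gives only a constant once $r\ge\log n$.

We use a dichotomy for each pair of anchors. If their difference has a small common denominator, the gap between their scores cannot change by a tiny nonzero amount. If it has a large common denominator, that gap is rarely tiny on a random input. Domination lets us randomize the less significant bits without changing the output.

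**Theorem 8.** If $\mathrm{OMB}_n$ or $\mathrm{COMP}_{2n}$ has a representation of size $m$ and resolution at most $r$, then

$$n=O\big(m(r\log m+\log n)\big).$$

*Proof.* Substituting $(X_i,Y_i)=(0,V_i)$ for odd $i$ and $(V_i,0)$ for even $i$ turns COMP into $1-\mathrm{OMB}_n(V)$. So in both cases, after exchanging the labels if necessary, we have $m\ge2$ labeled scores $s_a(V)=2a^TV+c_a$ whose maximizers have label $\mathrm{OMB}_n(V)$. The entries of each $a$ have height at most $H$. We assume nothing about the constants $c_a$. Put

$$t=12\lceil\log m\rceil,\qquad\delta=\tfrac12H^{-2t}.$$

**Step 1: Denominators.** For each of the at most $m^2/4$ blue-red pairs $(a,b)$, let $v=a-b$. Let $q_i$ be the least common denominator of $v_i,\dots,v_n$, with $q_{n+1}=1$. Call $i$ a *jump* if $q_i>q_{i+1}$. A jump multiplies the denominator by at most $H^2$. If there are at least $t$ jumps, let $J(v)$ consist of the $t$ jumps of largest index.

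Any two distinct subsets of $J(v)$ give sums of entries of $v$ that differ by at least $2\delta$. To see this, let $i$ be the least index at which the subsets differ. Then $q_{i+1}v_i$ is not an integer, while $q_{i+1}v_j$ is an integer for all $j>i$. So the difference of the sums is nonzero, and its denominator is at most $H^{2t}$.

Choose a set $S$ by including each odd position less than $n$ independently with probability $1/2$. By Hoeffding's inequality, $|J(v)\setminus S|<t/4$ has probability at most $e^{-t/8}\le m^{-2}$ for each pair. Also, $|S|\ge(n-1)/4$ with probability at least $1/2$. We can therefore fix $S$ with $|S|\ge(n-1)/4$ and with $|J(v)\setminus S|\ge t/4$ whenever $J(v)$ is defined.

**Step 2: Two inputs with nearly equal scores.** It suffices to prove that

$$2^{|S|}\le(2nH/\delta+1)^m .$$

Suppose not. Map each binary vector $U$ supported on $S$ to $(a^TU)_a\in[-nH,nH]^m$. Two of the images lie in the same half-open cube of side $\delta$. Subtracting gives a nonzero $z\in\{-1,0,1\}^n$, supported on $S$, with $|a^Tz|<\delta$ for every $a$. Let $k$ be its first nonzero position. We may assume that $z_k=1$.

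Define random inputs $V$ and $V'$ as follows.

- Both vanish before position $k$.
- For $i\in S$, put $V_i=\max\{z_i,0\}$ and $V_i'=\max\{-z_i,0\}$.
- Both equal 1 at the even position $k+1$.
- At each remaining position they share a uniform random bit, chosen independently.

Then $V-V'=z$, $\mathrm{OMB}(V)=1$ and $\mathrm{OMB}(V')=0$. For any outcome, take a blue $a$ of maximum score at $V$ and a red $b$ of maximum score at $V'$. The function $\Delta=(s_a-s_b)/2$ satisfies $\Delta(V)>0>\Delta(V')$. Hence, for every outcome, some pair satisfies

$$0<\Delta(V)<v^Tz<2\delta. \tag{6}$$

**Step 3: A fixed pair rarely satisfies (6).** If the pair has fewer than $t$ jumps in positions $k,\dots,n$, then $v^Tz$ has denominator at most $H^{2t}$, and (6) is impossible.

Otherwise $J(v)\subseteq\{k,\dots,n\}$, and at least $t/4-1$ positions of $J(v)$ carry random bits. Condition on all the other bits. By Step 1, at most one assignment to these positions puts $\Delta(V)$ in $(0,2\delta)$. So (6) has probability at most $2^{1-t/4}\le2m^{-3}$.

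Summing over the pairs gives total probability at most $1/(2m)<1$, which contradicts Step 2. ∎

This bound is nearly attained by reusing the anchor pairs of the domination construction in cyclic order.

**Theorem 9.** For $1\le g\le n$, both $\mathrm{COMP}_{2n}$ and $\mathrm{OMB}_n$ have representations with $2g+1$ anchors and resolution $2\lceil n/g\rceil\log(2g+1)+O(1)$.

*Proof.* Let $B=2g+1$ and $N=B^{\lceil n/g\rceil}$. For each position $i$, write $n-i=qg+j-1$ with $1\le j\le g$, and give the vector $w^{(j)}$ the entry $jB^q$ at position $i$. All other entries of $w^{(1)},\dots,w^{(g)}$ are zero. Since $g(1+B+\dots+B^{q-1})=(B^q-1)/2$, we have $0<\|w^{(j)}\|<N$.

For COMP, take the blue anchors $0$ and $w^{(j)}/N^2$ and the red anchors $-w^{(j)}/N^2$. For a nonzero anchor $u$, the quantity $N^2\sigma_u(Z)$ is the integer $\pm w^{(j)T}Z$ minus a number in $(0,1)$. In particular, the zero anchor is closest when $Z=0$.

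Otherwise, let the first nonzero position $i$ of $Z$ correspond to $(q,j)$. For every $j'\ne j$,

$$Z_i\,w^{(j)T}Z\ \ge\ jB^q-\frac{B^q-1}2\ >\ (j-1)B^q+\frac{B^q-1}2\ \ge\ |w^{(j')T}Z| .$$

The integer on the left is also positive. Hence $Z_iw^{(j)}/N^2$ is the closest anchor, and its label is correct.

For $\mathrm{OMB}_n(V)$, put $Z_i=(-1)^{i-1}V_i$. Replace each $u$ by the anchor $a\in\mathbb Q^n$ with $a_i=(-1)^{i-1}u_i/2$, and relabel the zero anchor red. Then $s_a(V)=u^TZ-\|u\|^2/4$, and the same argument applies. In both constructions, all heights are at most $2N^2$. ∎

**Corollary 9.1.** Let $f$ be $\mathrm{COMP}_{2n}$ or $\mathrm{OMB}_n$. For large $n$ and $3\le m\le n/\log^2n$,

$$\Omega\Big(\frac n{m\log m}\Big)\le R_m(f)\le O\Big(\frac{n\log m}m\Big).$$

In particular, $R_m(f)=\Theta(n)$ for every fixed $m\ge 3$.

*Proof.* Apply Theorem 8, where now $m\log n=o(n)$, and Theorem 9 with $g=\lfloor(m-1)/2\rfloor$. ∎

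## VI. Conclusion

Coprime denominators let an anchor of resolution $r$ work at a precision of $\Theta(2^r)$ bits. EQ uses all of this precision: it attains its minimum size at logarithmic resolution, and its trade-off is now determined up to constant factors for every $r\ge2$. COMP uses it to order its anchors, which places the threshold for polynomial size at resolution $\log\log n\pm O(1)$. With a constant number of anchors, COMP and OMB need linear resolution whatever the denominators are.

The factors $\log m$ in Corollary 9.1 remain open. It would also be interesting to characterize the exact threshold functions that have three-anchor representations of logarithmic resolution.

## References

[1] K. Amano and A. Maruoka, "On the complexity of depth-2 circuits with threshold gates," in *Proc. MFCS*, 2005.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

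[3] D. G. Cantor and W. H. Mills, "Determination of a subset from certain combinatorial properties," *Canadian Journal of Mathematics*, vol. 18, 1966.

[4] M. DiCicco, V. Podolskii and D. Reichman, "Nearest neighbor complexity and Boolean circuits," in *Proc. ITCS*, 2025. arXiv:2402.06740.

[5] P. Hajnal, Z. Liu and G. Turán, "Nearest neighbor representations of Boolean functions," *Information and Computation*, vol. 285, 2022.

[6] D. Hanson, "On the product of the primes," *Canadian Mathematical Bulletin*, vol. 15, 1972.

[7] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed. Oxford University Press, 2008.

[8] T. Hofmeister, "A note on the simulation of exponential threshold weights," in *Proc. COCOON*, 1996.

[9] K. M. Kilic, J. Sima and J. Bruck, "On algebraic constructions of neural networks with small weights," in *Proc. IEEE ISIT*, 2022.

[10] K. M. Kilic, J. Sima and J. Bruck, "On the information capacity of nearest neighbor representations," arXiv:2305.05808, 2023.

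[11] K. M. Kilic, J. Sima and J. Bruck, "Nearest neighbor representations of neurons," arXiv:2402.08748, 2024.

[12] B. Lindström, "On a combinatorial problem in number theory," *Canadian Mathematical Bulletin*, vol. 8, 1965.

[13] L. Redina, "Local modifications of nearest-neighbor and min-plus representations," arXiv:2611.13787, 2026.

[14] V. P. Roychowdhury, A. Orlitsky and K.-Y. Siu, "Lower bounds on threshold and related circuits via communication complexity," *IEEE Transactions on Information Theory*, vol. 40, no. 2, 1994.
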